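# The Fletcher–Reeves Method with Exact Line Search: Osgood's Condition and a Strictly Convex Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much continuity of the gradient is needed for global convergence of the Fletcher–Reeves method with exact line search and without restarts. For a continuously differentiable function with bounded level sets, the method terminates or has a stationary accumulation point if the gradient has a modulus of continuity $\omega$ with $\int_0^1 dt/\omega(t)=\infty$. For a convex function it is also enough that the inverse of the gradient has such a modulus. Both conditions are sharp in three or more variables. For every concave modulus with a finite integral we construct a strictly convex function whose gradient and inverse gradient both have this modulus on bounded sets, and a starting point from which the iterates approach a circle of nonstationary points.

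**Key words.** Unconstrained optimization, conjugate gradients, exact line search, Osgood condition, convergence

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

where $f\in C^1$ has bounded level sets. We write $g_k=\nabla f(x_k)$ and use the Euclidean norm. The Fletcher–Reeves (FR) method [1], without restarts, is the following.

**FR algorithm.**

*Step 0.* Choose $x_0$ and put $d_0:=-g_0$, $k:=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Let $x_{k+1}$ minimize $f$ on the ray $\{x_k+\alpha d_k;\ \alpha\ge0\}$.

*Step 3.* Put $d_{k+1}:=-g_{k+1}+(\|g_{k+1}\|^2/\|g_k\|^2)d_k$, increase $k$ by one and return to Step 1.

Zoutendijk [2] and Powell [3] proved that an infinite run satisfies $\liminf\|g_k\|=0$ if $f$ is smooth enough; their argument needs a Lipschitz continuous gradient. Powell also showed that the Polak–Ribière (PR) method can fail on smooth nonconvex functions. The extensions to inexact line searches by Al-Baali [4] and by Gilbert and Nocedal [5] retain the Lipschitz condition.

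Less is known if $f$ is only in $C^1$, although this is enough for steepest descent. Rohn [6] treated this class with a step size rule that imitates the exact line search, by an argument that covers the exact search as well. For steepest descent he assumed only

$$x_{k+1}-x_k\to0, \tag{1}$$

but for FR he assumed that both $\{x_k\}$ and $\{d_k\}$ converge. Bethke, Griewank and Walther [7] studied a semismooth extension of rescaled conjugate gradients and proved that a limit of the iterates, if it exists, is stationary. Li, Ni and Zhang [8] handle non-Lipschitz gradients with a modified formula of PR type. Failure of FR has recently been shown for vector-valued objectives under Wolfe searches [9]. We know of no earlier example in $R^n$ with a scalar $C^1$ objective and exact search.

We shall show that the FR algorithm can fail even if $f$ is strictly convex and (1) holds, and we shall find exactly where failure begins. A *modulus* is a continuous, concave, strictly increasing function $\omega$ mapping $[0,\infty)$ onto itself. It satisfies *Osgood's condition*, known from the uniqueness theory of differential equations [10], if

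$$\int_0^1 \frac{dt}{\omega(t)}=\infty. \tag{2}$$

We consider the two properties

$$\|\nabla f(x)-\nabla f(y)\|\le C\,\omega(\|x-y\|), \tag{3}$$

$$\|x-y\|\le C\,\omega(\|\nabla f(x)-\nabla f(y)\|), \tag{4}$$

each required on every bounded set, with $C$ depending on the set. For $\omega(t)=t$, (3) is the usual Lipschitz condition, and (4) holds for every strongly convex function.

Under (2), property (3) guarantees $\liminf\|g_k\|=0$, and so does (4) if $f$ is convex (Theorem 3.2). If (2) fails and $n\ge3$, then (3), (4) and strict convexity together do not guarantee it (Theorem 3.1). The counterexample is the main result. It is built in Section 2, and both theorems are proved in Section 3.

## 2. The construction

As in [2], [3], we use the scaled directions $u_k=-d_k/\|g_k\|^2$. Then $u_0=g_0/\|g_0\|^2$ and

$$x_{k+1}=x_k-t_ku_k\quad(t_k>0),\qquad g_{k+1}^Tu_k=0,\qquad u_{k+1}=u_k+\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{5}$$

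Consequently

$$g_k^Tu_k=1,\qquad \|u_k\|^2=\sum_{j=0}^k\|g_j\|^{-2}. \tag{6}$$

For a strictly convex $f$, the relations (5) and the value of $u_0$ characterize the run. We shall prescribe the iterates first and fit a function to them afterwards, as Powell did in [3].

The idea is as follows. If the gradients stay of order one, the direction turns by an angle of order $k^{-1/2}$ at step $k$. On the planar function $|p|^2/2$ the iterates form a spiral polygon, each side of which ends at its point nearest to the origin (cf. Powell [11]). Such a step lowers the function by an amount of order $1/k$, which is not summable.

We prolong each side almost to the circle on which it began, so that the decrease becomes summable. To make the longer step an exact line search, we flatten the function on a patch of diameter about $k^{-1/2}$. In the plane, the patches of successive turns would overlap. A third coordinate, oscillating with an irrational frequency, separates the turns except where they cross. At these rare places we keep the ordinary steps, which need much smaller patches.

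Throughout this section $\omega$ is a modulus violating (2). The function $\lambda(t)=t/\omega(t)$ is nondecreasing, $\lambda(t/2)\ge\lambda(t)/2$, and $\int_0^1\lambda(t)\,dt/t<\infty$. Put

$$\tau_k=k^{-1/2},\qquad \varepsilon_k=\lambda(k^{-1/4})+\tau_k^{1/20}.$$

It follows that

$$\varepsilon_k\downarrow0,\qquad \varepsilon_{2k}\ge\varepsilon_k/2,\qquad \sum_k\varepsilon_k/k<\infty. \tag{7}$$

The construction starts at a large index $N$, depending on $\omega$, with $\varepsilon_N<1$. In Propositions 2.1–2.4 the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ are independent of the indices and of $N$. We write points of $R^3$ as $x=(p,z)$, with $p$ complex and $z$ real, and set

$$F(x)=\tfrac12|p|^2+z^2,\qquad Z(\varphi)=\varphi^{-3/4}\cos(\sqrt2\,\varphi).$$

**Construction 2.1.** Start with $h_N=2$ and $\rho_N=\psi_N=\sqrt N$. For $k=N,N+1,\dots$ perform these steps.

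*Step 1.* Put $\theta_k=\arctan\bigl(1/(h_k\rho_k)\bigr)$.

*Step 2.* Call $k$ *exceptional* if

$$|\sin(\sqrt2(\psi_k+\pi m))|<\tau_k^{3/20}$$

for some integer $m$ with $|m|\le\tau_k^{-1/10}$, and *regular* otherwise.

*Step 3.* Put $a_k=(1-\varepsilon_k)\theta_k/2$ if $k$ is regular and $a_k=0$ if $k$ is exceptional. Put $b_k=\theta_k-a_k$.

*Step 4.* Put $r_k=h_k/\cos a_k$, $\varphi_k=\psi_k+a_k$ and

$$x_k=(p_k,z_k)=\bigl(r_ke^{i\varphi_k},\ r_k^2Z(\varphi_k)\bigr).$$

*Step 5.* Put $h_{k+1}=r_k\cos b_k$, $\rho_{k+1}=\rho_k/\cos\theta_k$ and $\psi_{k+1}=\psi_k+\theta_k$.

For $k>N$ these definitions give

$$p_{k-1}=h_ke^{i\psi_k}(1-i\tan b_{k-1}),\qquad p_k=h_ke^{i\psi_k}(1+i\tan a_k). \tag{8}$$

Thus $h_ke^{i\psi_k}$ is the point of the side $[p_{k-1},p_k]$ nearest to the origin.

**Proposition 2.1.** *If $N$ is large, then $h_k$ decreases to a limit $h\ge1$, and*

$$\theta_k\asymp\varphi_{k+1}-\varphi_k\asymp\tau_k,\qquad \rho_k\asymp\psi_k\asymp\tau_k^{-1},\qquad h_k-h_{k+1}=O(\tau_k^2), \tag{9}$$

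$$b_k-a_{k+1}\ge c\,\varepsilon_k\tau_k,\qquad r_k-r_{k+1}\ge c\,\varepsilon_k\tau_k^2. \tag{10}$$

*Proof.* The sequence $h_k$ decreases because $b_k>a_k$. Suppose that $h_j\ge1$ for $N\le j\le k$. Since $\rho_{j+1}^2=\rho_j^2+h_j^{-2}$, for these $j$ we have $j/4\le\rho_j^2\le j$, and hence $\theta_j\asymp\tau_j$. Moreover,

$$\log(h_j/h_{j+1})=\int_{a_j}^{b_j}\tan s\,ds$$

is $O(\varepsilon_j/j)$ for regular $j$ and $O(1/j)$ for exceptional $j$.

We count the exceptional $j\le k$ in a block $K\le j<2K$, $K\ge N$. There are $O(\tau_K^{-1/10})$ possible values of $m$. For each of them, $\psi_j$ must lie in one of $O(\tau_K^{-1})$ intervals of length $O(\tau_K^{3/20})$. Each interval contains $O(\tau_K^{3/20-1})$ of the numbers $\psi_j$. The block therefore contains $O(K\tau_K^{1/20})$ exceptional indices. Summing over $K=N,2N,4N,\dots$, we obtain

$$\log\frac{2}{h_{k+1}}\le C\sum_{j\ge N}\frac{\varepsilon_j}{j}+C\tau_N^{1/20}<\log2$$

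for large $N$. By induction, $h_k\ge1$ for all $k$. Now (9) follows, since $\varphi_{k+1}-\varphi_k=b_k+a_{k+1}$.

Next, $\tan\theta_{k+1}/\tan\theta_k=(h_k/h_{k+1})\cos\theta_k=1+O(\tau_k^2)$, so $\theta_{k+1}=\theta_k+O(\tau_k^3)$. Together with $b_k\ge(1+\varepsilon_k)\theta_k/2$ and $a_{k+1}\le\theta_{k+1}/2$, this gives the first inequality in (10). The second follows from

$$r_k^2-r_{k+1}^2=h_{k+1}^2(\tan^2b_k-\tan^2a_{k+1}).\qquad\blacksquare$$

In particular (1) holds, and the accumulation points of $\{x_k\}$ form the circle

$$\Gamma=\{(p,0);\ |p|=h\}.$$

**Proposition 2.2.** *There are vectors $u_k$ $(k\ge N)$ and $g_k$ $(k>N)$ such that (5) holds for all $k\ge N$ and*

$$g_k=(h_ke^{i\psi_k},\,2z_k)+O(\tau_k^{3/2}). \tag{11}$$

*Proof.* Write $\tau=\tau_k$. Near $\psi_k$, the function $Z$ and its first three derivatives are $O(\tau^{3/4})$, and $Z''=-2Z+O(\tau^{7/4})$. Hence, for $s=O(\tau)$,

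$$\frac{Z(\psi_k+s)}{\cos^2s}=Z(\psi_k)+Z'(\psi_k)\tan s+O(\tau^{15/4}),$$

because the quadratic terms cancel. The left side equals $z_k/h_k^2$ for $s=a_k$ and $z_{k-1}/h_k^2$ for $s=-b_{k-1}$. By (8), $x_k-x_{k-1}$ is therefore a positive multiple of

$$v_k=(ie^{i\psi_k},\sigma_k),\qquad\text{where }\ \sigma_k=h_kZ'(\psi_k)+O(\tau^{11/4}).$$

Using (9), we get

$$\sigma_k=O(\tau^{3/4}),\qquad \sigma_{k+1}-\sigma_k=-2h_k\theta_kZ(\psi_k)+O(\tau^{11/4})=O(\tau^{7/4}). \tag{12}$$

We seek $u_{k-1}=-\kappa_k\rho_kv_k/\|v_k\|$ with $\kappa_k>0$. The condition $(u_k-u_{k-1})^Tu_{k-1}=0$ reads

$$\frac{\kappa_{k+1}}{\kappa_k}
=\frac{\sqrt{(1+\sigma_k\sigma_{k+1})^2+(\sigma_{k+1}-\sigma_k)^2}}{1+\sigma_k\sigma_{k+1}/\cos\theta_k}.$$

The right side is $1+O(\tau^{7/2})=1+O(k^{-7/4})$. This recursion therefore has a positive solution tending to 1, and that solution satisfies $\kappa_k=1+O(\tau^{3/2})$. By (12), the numbers $\nu_k=\kappa_k/\|v_k\|$ satisfy

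$$\nu_k=1+O(\tau^{3/2}),\qquad \nu_{k+1}-\nu_k=O(\tau^{5/2}).$$

From $\rho_{k+1}e^{i\theta_k}=\rho_k+i/h_k$ and (12) we have

$$\rho_{k+1}v_{k+1}-\rho_kv_k=-\bigl(e^{i\psi_k}/h_k,\ 2Z(\psi_k)\bigr)+O(\tau^{7/4}).$$

Since $z_k=h_k^2Z(\psi_k)+O(\tau^{7/4})$, it follows that

$$u_k-u_{k-1}=h_k^{-2}(h_ke^{i\psi_k},\,2z_k)+O(\tau^{3/2}).$$

The squared norm of this vector is $h_k^{-2}+O(\tau^{3/2})$. Thus $g_k=(u_k-u_{k-1})/\|u_k-u_{k-1}\|^2$ satisfies (5) and (11). $\blacksquare$

We now introduce the patches, for $k>N$. Put $s_k=\tau_k$ for regular $k$ and $s_k=\tau_k^{3/2}$ for exceptional $k$. By (8) and (11),

$$\|g_k-\nabla F(x_k)\|\le Cs_k. \tag{13}$$

With a constant $\delta\in(0,\frac12]$ to be fixed below, define $\eta_k=\delta\varepsilon_ks_k^2$ and

$$Q_k(x)=F(x_k)+2\eta_k+g_k^T(x-x_k)+\tfrac12\delta\varepsilon_k\|x-x_k\|^2,$$

$$A_k=\{x;\ Q_k(x)+\eta_k>F(x)\}.$$

At distance $t$ from $x_k$ we have $Q_k+\eta_k-F\le2s_k^2+Cs_kt-t^2/4$. Hence $A_k$ lies in the closed ball $B_k$ with center $x_k$ and radius $C_1s_k$, where $C_1$ is independent of $\delta$. Let $D_k\subset B_k$ be the concentric closed ball of radius $C_1\tau_k^{3/2}$. For exceptional $k$ we have $D_k=B_k$.

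**Proposition 2.3.** *There are constants $C_2$ and $\delta$ such that, for large $N$:*

*(a) if $B_j\cap B_k\ne\emptyset$, then $|j-k|\le C_2$;*

*(b) if $j\ne k$, then $A_k\cap D_j=\emptyset$.*

*Proof.* (a) Let $j<k$ and $\tau=\tau_j$, so that $\|x_j-x_k\|=O(\tau)$. By (7) and (10),

$$\|x_j-x_k\|\ge r_j-r_k\ge c\,\tau^{2+1/20}\min\{k-j,\,j\}.$$

For large $N$ this forces $k<2j$, and then

$$|\varphi_k-\varphi_j|\asymp|k-j|\,\tau\le C\tau^{-21/20}\|x_j-x_k\|. \tag{14}$$

Since $|p_j-p_k|=O(\tau)$, there is an integer $m$ with

$$\varphi_j-\varphi_k=2\pi m+O(\tau),\qquad |m|=O(\tau^{-1/20}).$$

If $m=0$, then (14) gives $|j-k|\le C_2$. If both indices are exceptional, then $\|x_j-x_k\|=O(\tau^{3/2})$, and (14) forces $m=0$.

It remains to exclude $m\ne0$ when one index is regular. As $\tau_j\asymp\tau_k$, we may now interchange the indices and assume that $k$ is regular. From $Z(\varphi_l)=z_l/r_l^2$ we get $Z(\varphi_k)-Z(\varphi_j)=O(\tau)$. Multiplying by $\varphi_k^{3/4}$ and using $\varphi_k/\varphi_j=1+O(\tau^{19/20})$, we obtain

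$$\cos(\sqrt2\,\varphi_k)-\cos(\sqrt2\,\varphi_j)=O(\tau^{1/4}).$$

Since $\varphi_k=\psi_k+O(\tau)$, this means

$$\sin(\sqrt2(\psi_k+\pi m))\,\sin(\sqrt2\,\pi m)=O(\tau^{1/4}). \tag{15}$$

For large $N$ we have $|m|\le\tau_k^{-1/10}$, so the first factor has absolute value at least $\tau_k^{3/20}$. If $m'$ is the integer nearest to $\sqrt2m$, then $|2m^2-m'^2|\ge1$ gives $|\sqrt2m-m'|\ge1/(4|m|)$. The second factor thus has absolute value at least $c\tau^{1/20}$. The product is at least $c\tau^{1/5}$ in absolute value, which contradicts (15) for large $N$.

(b) By (a) we may assume $0<|j-k|\le C_2$. Write $\tau=\tau_k$, $\varepsilon=\varepsilon_k$ and $\gamma=h_ke^{i\psi_k}$. Since $\|x_j-x_k\|=O(\tau)$, (11) gives

$$F(x_j)-F(x_k)-g_k^T(x_j-x_k)
=\tfrac12\bigl(|p_j-\gamma|^2-|p_k-\gamma|^2\bigr)+(z_j-z_k)^2+O(\tau^{5/2}). \tag{16}$$

Let $y_l$ be the component of $p_l-\gamma$ along $ie^{i\psi_k}$. For $|l-k|\le C_2$ the numbers $y_l$ increase in steps of order $\tau$. By (8),

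$$y_k=|p_k-\gamma|=h_k\tan a_k,\qquad y_{k-1}=-h_k\tan b_{k-1}.$$

Thus (10) gives $|y_j|\ge y_k+c\varepsilon\tau$, and also $|y_j|\ge c\tau$. As $\varepsilon\ge\tau^{1/20}$, the quantity (16) is at least $c\varepsilon\tau^2$ for large $N$. On $D_j$ we have $\nabla F-g_k=O(\tau)$, so there

$$F-Q_k-\eta_k\ge c\varepsilon\tau^2-C\tau^{5/2}-C\delta\varepsilon\tau^2.$$

This is positive if $\delta$ is small and $N$ is large. $\blacksquare$

We fix such $\delta$ and $N$.

**Proposition 2.4.** *There is a convex $f_1\in C^1(R^3)$ with $\nabla f_1(x_k)=g_k$ for all $k>N$. It equals $F$ outside the balls $B_k$, and it is $C^\infty$ with positive definite Hessian outside $\Gamma$. Whenever $t=\|x-y\|>0$ is sufficiently small,*

$$\|\nabla f_1(x)-\nabla f_1(y)\|\le C\omega(t),\qquad
(\nabla f_1(x)-\nabla f_1(y))^T(x-y)\ge c\,t^2\lambda(t). \tag{17}$$

*Proof.* We use the standard regularized maximum. Let $\chi$ be a convex $C^\infty$ function with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$. Then $\chi\ge0$ and $0\le\chi'\le1$. For functions $P,Q$ and $\eta>0$ put

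$$M=M_\eta(P,Q)=P+\eta\,\chi\bigl((Q-P)/\eta\bigr).$$

We have $M\ge P$, and $M=\max\{P,Q\}$ where $|P-Q|\ge\eta$. Also

$$\nabla M=(1-\chi')\nabla P+\chi'\nabla Q, \tag{18}$$

$$\nabla^2M=(1-\chi')\nabla^2P+\chi'\nabla^2Q+\frac{\chi''}{\eta}(\nabla Q-\nabla P)(\nabla Q-\nabla P)^T. \tag{19}$$

Define $F_N=F$ and $F_k=M_{\eta_k}(F_{k-1},Q_k)$ for $k>N$. Since $F_{k-1}\ge F$, the $k$-th modification changes neither the function nor its derivatives outside $A_k$. By Proposition 2.3(a), each point lies in at most $C_2+1$ of these sets. Hence $F_k$ converges pointwise to a function $f_1$. Near any point outside $\Gamma$ the sequence is eventually constant.

Let $x\in A_k$. By (18), $\nabla F_{k-1}(x)$ is a convex combination of $\nabla F(x)$ and of the vectors $\nabla Q_j(x)$ with $j<k$ and $x\in A_j$. By Proposition 2.3, such a $j$ can occur only if $j$ and $k$ are both regular and $k-j\le C_2$, in which case $s_j\asymp s_k$. Thus (13) gives

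$$\|\nabla Q_k-\nabla F_{k-1}\|\le Cs_k\quad\text{on }A_k.$$

Substituting this into (18) and (19) and using the bounded overlap, we obtain on all of $R^3$

$$\|\nabla F_l-\nabla F_k\|\le C\tau_k\quad(l>k),\qquad
\delta\varepsilon_kI\preceq\nabla^2F_k\preceq(C/\varepsilon_k)I. \tag{20}$$

Therefore $f_1$ is convex, belongs to $C^1$, has the stated smoothness outside $\Gamma$, and satisfies $\|\nabla f_1-\nabla F_k\|\le C\tau_k$.

By Proposition 2.3(b), only the $k$-th modification affects $D_k$. Since $Q_k(x_k)=F(x_k)+2\eta_k$, we have $f_1=Q_k$ near $x_k$, and so $\nabla f_1(x_k)=g_k$.

Finally, given a small $t$, take $k=\lfloor t^{-4}\rfloor$. Then $\tau_k\le2t^2$ and $\varepsilon_k\ge\lambda(t)+t^{1/10}$. By (20), the left sides in (17) are at most $Ct/\varepsilon_k+Ct^2$ and at least $\delta\varepsilon_kt^2-Ct^3$, respectively. This proves (17). $\blacksquare$

So far we have only the tail of a run. It remains to reach it from a steepest descent step.

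**Proposition 2.5.** *There are a strictly convex $f\in C^1(R^3)$ with bounded level sets and a starting point from which the FR algorithm generates, after finitely many steps, the points $x_{N+1},x_{N+2},\dots$. The function $f$ equals $f_1$ on $\{F\le8\}$ and is $C^\infty$ with positive definite Hessian outside $\Gamma$.*

*Proof.* Let $q$ be the norm $\sqrt{2F}$. The balls $B_k$ lie in $\{q<3\}$. Choose a $C^\infty$ function $\xi$ with $\xi''>0$ such that $\xi(s)=s^2/2$ for $s\le4$ and $\xi'(s)=6-1/s$ for large $s$. Put $f_2=f_1$ on $\{q\le4\}$ and $f_2=\xi(q)$ elsewhere. Then $f_2$ has a bounded gradient, bounded level sets and a positive definite Hessian outside $\Gamma$. In view of (17), it is strictly convex.

We run (5) backwards. Suppose that $u\ne0$ and $\nabla f_2(x)^Tu=0$; initially $(x,u)=(x_{N+1},u_N)$. There are two cases.

(a) The derivative of $t\mapsto f_2(x+tu)$ equals 1 at some $t>0$. Put

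$$x'=x+tu,\qquad g'=\nabla f_2(x'),\qquad u'=u-g'/\|g'\|^2.$$

The exact search from $x'$ along $-u$ returns $x$. Moreover,

$$g'^Tu'=0,\qquad \|u'\|^2=\|u\|^2-\|g'\|^{-2}.$$

If $u'=0$, take $f=f_2$ and start at $x'$. Otherwise repeat with $(x',u')$. Since $\nabla f_2$ is bounded, this case can occur only finitely many times.

(b) The derivative stays below 1. Then $6q(u)\le1$, and the form of $\xi$ gives

$$f_2(x+tu)\le t-\log t+O(1)\qquad(t\to\infty). \tag{21}$$

Let $B$ be a closed ball whose interior contains $\{q\le4\}$ and all points constructed so far. Choose a constant $K$ such that the affine function $L(y)=u^T(y-x)/\|u\|^2-K$ satisfies $L<f_2-2$ on $B$. By (21), there is a point $x'=x+tu$, $t>0$, with $L(x')>f_2(x')+1$. Put

$$Q(y)=L(y)+\mu\|y-x'\|^2,\qquad f=M_1(f_2,Q),$$

where $\mu>0$ is so small that $Q<f_2-1$ on $B$.

Then $f=f_2$ on $B$, $f\ge f_2$ everywhere, and $f=Q$ near $x'$. By (19), the Hessian of $f$ is positive definite outside $\Gamma$, so $f$ is strictly convex. The gradient $g'=\nabla f(x')=u/\|u\|^2$ satisfies $u=g'/\|g'\|^2$, and the gradients at all later points are unchanged. Hence $x'$ is the required starting point. $\blacksquare$

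## 3. Convergence properties

We first collect the results of Section 2.

**Theorem 3.1.** *Let $n\ge3$ and let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. There are a strictly convex $f\in C^1(R^n)$ with bounded level sets, satisfying both (3) and (4), and a starting point for which the FR algorithm generates an infinite sequence with*

$$x_{k+1}-x_k\to0,\qquad \lim\|g_k\|\ge1,\qquad \lim f(x_k)\ge\min f+\tfrac12.$$

*The accumulation points of $\{x_k\}$ form a circle. For $n=3$, the function is $C^\infty$ with positive definite Hessian outside this circle.*

*Proof.* Let $n=3$, and take the function and the starting point of Proposition 2.5. Near the origin $f=F$, so $\min f=0$. The iterates satisfy (1) and accumulate exactly on $\Gamma$, with $f(x_k)\to h^2/2$ and $\|g_k\|\to h\ge1$.

Each point has a neighborhood on which $f$ satisfies inequalities of the form (17). On $\Gamma$ this follows from Proposition 2.4. Elsewhere it follows from the positive definite Hessian, since $\lambda(t)\le\lambda(1)$ and $\omega(t)\ge\omega(1)t$ for $t\le1$.

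Fix a compact set, and for distinct points $x,y$ of it write $t=\|x-y\|$ and $s=\|\nabla f(x)-\nabla f(y)\|$. By compactness, there are positive constants $c$, $C$ and $t_0\le1$ such that

$$c\,t\lambda(t)\le s\le C\omega(t)\qquad\text{for }t\le t_0.$$

The upper bound is (3). If $s\le t$, the lower bound gives $\omega(s)=s/\lambda(s)\ge s/\lambda(t)\ge ct$. If $s>t$, then $\omega(s)\ge\omega(1)t$. This proves (4) for $t\le t_0$. For $t\ge t_0$, both $s$ and $t$ lie between positive constants, because $\nabla f$ is continuous and injective. Thus (3) and (4) hold on the whole set.

For $n>3$, add half the sum of squares of the remaining variables and start these variables at zero. $\blacksquare$

Next we show that no such example exists under (2), in any dimension. Part (a) adapts Zoutendijk's argument. Part (b) needs an additional estimate of the distance traveled by the iterates.

**Theorem 3.2.** *Let $\omega$ be a modulus satisfying (2), and let $f\in C^1(R^n)$ have bounded level sets. Assume that either*

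*(a) $f$ satisfies (3), or*

*(b) $f$ is convex and satisfies (4).*

*Then, from any starting point, the FR algorithm terminates or $\liminf\|g_k\|=0$. If $f$ is convex, an infinite run satisfies $f(x_k)\to\min f$.*

*Proof.* The function $\Phi(s)=s\,\omega^{-1}(s)$ is increasing and convex. For every $c>0$, comparison with an integral and Fubini's theorem give

$$\sum_{k\ge1}\Phi(c/\sqrt k)\ge2c^2\int_0^c\frac{\omega^{-1}(s)}{s^2}\,ds
=2c^2\int_0^{\omega^{-1}(c)}\Bigl(\frac1{\omega(t)}-\frac1c\Bigr)dt=\infty. \tag{22}$$

Suppose that an infinite run has $\inf\|g_k\|>0$. Then $\|u_k\|=O(\sqrt k)$ by (6). The decreases $\Delta_k=f(x_k)-f(x_{k+1})$ are positive and summable. We derive a contradiction with (22) in each case.

(a) By (6), the slope of $f$ at $x_k$ in the unit search direction is $-\sigma$, where $\sigma=1/\|u_k\|$. Let $t$ be the first distance along the ray at which the slope equals $-\sigma/2$. The segment up to that point lies in the initial level set, so (3) gives $\sigma/2\le C\omega(t)$. Hence

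$$\Delta_k\ge\frac{\sigma t}2\ge C\,\Phi\Bigl(\frac1{2C\|u_k\|}\Bigr),$$

which contradicts (22).

(b) Put $\ell_k=\|x_{k+1}-x_k\|$ and

$$P(y)=f(y)-f(x_{k+1})-g_{k+1}^T(y-x_{k+1})\ge0.$$

The line search is exact, so $P(x_k)=\Delta_k$. As in Ekeland's variational principle, let $y$ minimize $P(y)+(2\Delta_k/\ell_k)\|y-x_k\|$. Then

$$\|y-x_k\|\le\ell_k/2,\qquad \|\nabla f(y)-g_{k+1}\|\le2\Delta_k/\ell_k.$$

These points $y$ lie in a bounded set independent of $k$. Since $\|y-x_{k+1}\|\ge\ell_k/2$, (4) gives $\ell_k/2\le C\omega(2\Delta_k/\ell_k)$, that is,

$$\Delta_k\ge C\,\Phi\bigl(\ell_k/(2C)\bigr). \tag{23}$$

Let $x_*$ be a minimizer. No accumulation point of the run is stationary, so $f(x_k)-f(x_*)$ is bounded below by a positive constant. Put $E_k=u_k^T(x_k-x_*)=O(\sqrt k)$. By (5), convexity and the boundedness of the gradients,

$$E_{k+1}-E_k=-\|u_k\|\ell_k+\frac{g_{k+1}^T(x_{k+1}-x_*)}{\|g_{k+1}\|^2}\ge-\|u_k\|\ell_k+c_1$$

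with some $c_1>0$. Summing over $K\le k<2K$, we find that

$$\sum_{K\le k<2K}\ell_k\ge c_2\sqrt K$$

for some $c_2>0$ and all large $K$. With $c=c_2/(2C)$, (23) and Jensen's inequality give

$$\sum_{K\le k<2K}\Delta_k\ge CK\,\Phi(c/\sqrt K)\ge C\sum_{K\le k<2K}\Phi(c/\sqrt k).$$

Summation over dyadic blocks again contradicts (22).

Thus some accumulation point is stationary. If $f$ is convex, this point is a minimizer, and the last assertion follows because $f(x_k)$ decreases. $\blacksquare$

**Comment.** Under exact line search,

$$d_k^T(g_{k+1}-g_k)=-d_k^Tg_k=\|g_k\|^2.$$

The Dai–Yuan method [12] and Fletcher's conjugate descent method replace the denominator in Step 3 by the first and the second of these expressions. They therefore generate the same iterates as FR, and both theorems hold for them.

The failure is not shared by steepest descent or by PR, in which the coefficient of $d_k$ in Step 3 is $0$ and $g_{k+1}^T(g_{k+1}-g_k)/\|g_k\|^2$, respectively. The next statement is essentially Powell's observation [11] on small steps, and we include it for comparison.

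**Proposition 3.1.** *Let $f\in C^1$ be strictly convex with bounded level sets. With exact line search, steepest descent and PR terminate at the minimizer or converge to it.*

*Proof.* Any accumulation point $(x,y)$ of $\{(x_k,x_{k+1})\}$ satisfies $f(x)=f(y)$ and $\nabla f(y)^T(x-y)=0$. Strict convexity gives $x=y$. Hence (1) holds, and $g_{k+1}-g_k\to0$. If $\inf\|g_k\|>0$, the coefficient of $d_k$ tends to zero, so $\{d_k\}$ is bounded. Then $\|g_k\|^2=d_k^T(g_{k+1}-g_k)\to0$, a contradiction. The minimizer is thus an accumulation point, and it is the only one because $f(x_k)$ decreases. $\blacksquare$

On strictly convex $C^1$ functions of three or more variables, the comparison between FR and PR is therefore the reverse of the one found in [3] for smooth nonconvex functions.

**Example.** For $p\ge0$, let $\omega(t)=t\log^p(1/t)$ for small $t$, continued linearly to a modulus. Condition (2) holds exactly when $p\le1$. A log-Lipschitz gradient and bounded level sets thus guarantee that FR terminates or has $\liminf\|g_k\|=0$, while failure is possible for every $p>1$. Taking $p=2$, we obtain a single strictly convex function of three variables on which FR fails, although its gradient and inverse gradient are Hölder continuous, in the sense of (3) and (4), with every exponent less than one.

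The starting point in Theorem 3.1 is specially chosen, and we make no claim about nearby starting points. We also leave open whether (2) is necessary for functions of two variables.
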